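\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\pf}{\noindent\textbf{Proof}\ \ }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Large deviations from the dynamical limit shapes \\
of random Young diagrams with general pausing times}
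\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restriction and induction for the symmetric groups, performed at the epochs of a renewal process,
define a random walk on the Young diagrams of size $n$.
Hora proved a law of large numbers for its profile in the diffusive scale.
We prove the sample path large deviation principle, with speed $n$, for every pausing time distribution
on $(0,\infty)$ and every deterministic sequence of initial diagrams whose rescaled profiles converge uniformly.
The rate function is the sum of a Cram\'er term for the pausing time and two relative entropies,
taken with respect to Kerov's transition and cotransition measures.
For pausing times with a finite mean, the law of large numbers follows, locally uniformly in time and
without moment conditions on the initial diagrams.
Out of equilibrium it holds exponentially fast exactly when the pausing time has an exponential moment.
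We also compute the exponential cost of keeping a profile at rest, and we answer a question of Hora by showing that,
for compactly supported profiles of full area, the logarithmic energy decreases along the evolution of the limit shape.
\end{abstract}

\section{Introduction}

Logan--Shepp \cite{LoSh77} and Vershik--Kerov \cite{VeKe77} found the limit shape
\[
\varOmega(x)=\begin{cases}\frac{2}{\pi}\bigl(x\arcsin\frac{x}{2}+\sqrt{4-x^2}\bigr), & |x|\leqq 2,\\ |x|, & |x|>2\end{cases}
\]
of the Plancherel measure by evaluating, on the exponential scale, the probability of the other shapes as well.
The cost of a profile $\omega$ is the logarithmic energy
\begin{equation}\label{eq:Theta}
\Theta(\omega)=1+\frac12\iint_{\{x>y\}}\bigl(1-\omega'(x)\bigr)\bigl(1+\omega'(y)\bigr)\log(x-y)\,dxdy,
\end{equation}
and $\varOmega$ is its minimizer.
Limit shapes which move in time were obtained by Funaki--Sasada \cite{FuSa10} and, for dynamics preserving the
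Plancherel measure, by Hora \cite{Ho15,Ho19}.
Our aim is to determine the cost of an arbitrary motion of the profile in the model of \cite{Ho19}.

We first describe the model.
Let $\mathbb{Y}_n$ be the set of Young diagrams with $n$ boxes.
The profile $y=\lambda(x)$ of a diagram is normalized so that the empty diagram has profile $|x|$ and adding the box $(i,j)$,
of content $c=j-i$, raises the profile by $2(1-|x-c|)_+$.
We write $[\lambda](x)=n^{-1/2}\lambda(\sqrt n\,x)$, with the same $n$ for auxiliary diagrams of other sizes.
One step of the restriction-induction (Res-Ind) chain $(Z^{(n)}_k)_{k\geqq0}$ on $\mathbb{Y}_n$ (see \cite{Fu05,BoOl09})
removes a box, $\lambda\searrow\nu$, and then adds a box, $\nu\nearrow\mu$, with the probabilities
\begin{equation}\label{eq:chain}
P^\downarrow_{\lambda\nu}=\frac{\dim\nu}{\dim\lambda},\qquad P^\uparrow_{\nu\mu}=\frac{\dim\mu}{n\dim\nu}.
\end{equation}
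The pausing times $\tau_1,\tau_2,\dots$ are i.i.d.\ with distribution $\psi$ and independent of the chain.
Throughout the paper, $\psi$ is a probability on $(0,\infty)$.
Put $S_0=0$, $S_k=\tau_1+\dots+\tau_k$, and
\[
X^{(n)}_s=Z^{(n)}_{N_s},\qquad N_s=\max\{k\,|\,S_k\leqq s\}.
\]

Theorem~1.1 of \cite{Ho19} assumes that $\psi$ has a finite mean $m$, that its characteristic function divided by $\xi$
is integrable at infinity, and that all mixed moments of the transition measure of $[X^{(n)}_0]$ converge to those for a
compactly supported profile $\omega_0$.
It concludes that, for each $t>0$, $[X^{(n)}_{tn}]$ concentrates in the same sense at the profile whose transition measure
is the free convolution of a free compression of the initial one with a semi-circle distribution.
Only the mean of $\psi$ survives in this limit.
The proof rests on Biane's approximate factorization of characters \cite{Bi01}.
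Later work carries the limit shape evolution over to spin representations and wreath products \cite{Ho23,Ho25,Ho26}.

We shall work in a larger space of profiles. Set
\begin{gather*}
\sigma_\omega(x)=\frac{\omega(x)-|x|}{2},\qquad A(\omega)=\int_\R\sigma_\omega(x)\,dx,\\
\K=\bigl\{\omega:\R\to\R\,\big|\,\omega\text{ is $1$-Lipschitz},\ \sigma_\omega\geqq0,\ A(\omega)\leqq1\bigr\}.
\end{gather*}
We call $\omega$ compactly supported if $\sigma_\omega$ is.
Under the uniform norm $\|\cdot\|$, the set $\K$ is compact and convex, and it consists precisely of the limits of
sequences $[\lambda^{(n)}]$ with $\lambda^{(n)}\in\mathbb{Y}_n$ (see Appendix).
The deficit $1-A(\omega)$ is the proportion of boxes hidden in very long rows and columns.
For $\omega\in\K$ put
\begin{equation}\label{eq:w}
w_\omega(z)=\log z-\int_\R\frac{\sigma_\omega(x)}{(z-x)^2}\,dx,\qquad z\in\mathbb{C}^+ .
\end{equation}
Kerov's transition measure $\m^+_\omega$ and cotransition measure $\m^-_\omega$ are the probabilities on the circle
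$\Rh=\R\cup\{\infty\}$ determined by
\begin{equation}\label{eq:kerov}
\int_\R\frac{\m^+_\omega(dx)}{z-x}=e^{-w_\omega(z)},\qquad
\int_\R\frac{\m^-_\omega(dx)}{z-x}=z-e^{w_\omega(z)} .
\end{equation}
They satisfy $\m^+_\omega(\{\infty\})=0$ and $\m^-_\omega(\{\infty\})=1-A(\omega)$.

Along with the profile we record where the boxes are moved.
Let $\xi_k^+$ and $\xi_k^-$ be the contents, divided by $\sqrt n$, of the boxes added and removed in the $k$th step.
Let $\mathcal{M}$ be the space of finite positive measures on $\Rh$ with the bounded Lipschitz distance, and set
$\mathbb{S}=\K\times\mathcal{M}\times\mathcal{M}$. Define
\[
\cZ^{(n)}_{k/n}=\Bigl([Z^{(n)}_k],\ \frac1n\sum_{i\leqq k}\delta_{\xi_i^+},\ \frac1n\sum_{i\leqq k}\delta_{\xi_i^-}\Bigr),
\qquad \theta^{(n)}_{S_k/n}=\frac kn,
\]
extend both to continuous paths by linear interpolation, and put $\mathcal{X}^{(n)}=\cZ^{(n)}\circ\theta^{(n)}$.
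The first component of $\mathcal{X}^{(n)}_t$ is within $2/\sqrt n$ of $[X^{(n)}_{tn}]$.

\begin{definition}\label{def:flow}
A continuous path $\cY=(\omega_t,J^+_t,J^-_t)_{0\leqq t\leqq T}$ in $\mathbb{S}$ is called a flow from $\omega_0$ if
$J^\pm_t=\int_0^t v_s\,j^\pm_s\,ds$ for an integrable function $v\geqq0$ and measurable families $j^\pm_s$ of probabilities
on $\Rh$, and
\begin{equation}\label{eq:cont}
\sigma_{\omega_t}(x)\,dx=\sigma_{\omega_0}(x)\,dx+(J^+_t-J^-_t)\big|_\R,\qquad 0\leqq t\leqq T .
\end{equation}
If $v\equiv1$, we call it a unit flow.
\end{definition}

Let $H(\cdot\,|\,\cdot)$ denote relative entropy. The pausing time enters through
\[
\Lambda(u)=\log\int e^{ux}\psi(dx),\qquad
\ell(v)=\sup\bigl\{u-v\Lambda(u)\,\big|\,\Lambda(u)<\infty\bigr\}\quad(v\geqq0).
\]
Our main result is the following large deviation principle (LDP). Every LDP in this paper has speed $n$.

\begin{theorem}\label{th:ldp}
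Let $\psi$ be any probability on $(0,\infty)$ and let $T>0$.
Let the walk start at deterministic $\lambda^{(n)}\in\mathbb{Y}_n$ such that $[\lambda^{(n)}]\to\omega_0$ uniformly.
For a flow $\cY$ from $\omega_0$ set
\begin{equation}\label{eq:rate}
\mathcal{I}_\psi(\cY)=\int_0^T\Bigl\{\ell(v_t)+v_tH(j^+_t\,|\,\m^+_{\omega_t})+v_tH(j^-_t\,|\,\m^-_{\omega_t})\Bigr\}dt
\end{equation}
with $0\cdot\infty=0$, and set $\mathcal{I}_\psi=\infty$ on all other paths.
Then $\mathcal{I}_\psi$ has compact level sets in $C([0,T],\mathbb{S})$, and every Borel set $\Gamma$ of paths satisfies
\[
-\inf_{\Gamma^\circ}\mathcal{I}_\psi\leqq\liminf_{n\to\infty}\frac1n\log\Prob(\mathcal{X}^{(n)}\in\Gamma)
\leqq\limsup_{n\to\infty}\frac1n\log\Prob(\mathcal{X}^{(n)}\in\Gamma)\leqq-\inf_{\overline\Gamma}\mathcal{I}_\psi .
\]
\end{theorem}

The lower bound is not restricted to smooth paths, and $\omega_0$ may have corners, unbounded support or deficient area.
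The LDP for the profile alone follows by minimizing \eqref{eq:rate} over $v$ and $j^\pm$.
The zeros of the rate function give the limit shape.

\begin{theorem}\label{th:lln}
{\rm (i)} For each $\omega_0\in\K$ there is exactly one continuous path $\omega_t=\Phi_t\omega_0$ in $\K$ such that
\begin{equation}\label{eq:hydro}
\sigma_{\omega_t}(x)\,dx=\sigma_{\omega_0}(x)\,dx+\int_0^t(\m^+_{\omega_s}-\m^-_{\omega_s})\big|_\R\,ds,\qquad t\geqq0 .
\end{equation}
In terms of free compression $(\,\cdot\,)_c$ and free convolution $\boxplus$, it is given by
\begin{equation}\label{eq:free}
\m^+_{\omega_t}=(\m^+_{\omega_0})_{e^{-t}}\boxplus(\m^+_\varOmega)_{1-e^{-t}},\qquad t>0 .
\end{equation}

{\rm (ii)} Let $\psi$ have a finite mean $m$, and let $[X^{(n)}_0]$, possibly random, converge uniformly to $\omega_0\in\K$
in probability. Then for all $T,\epsilon>0$
\[
q_n(\epsilon)=\Prob\Bigl(\sup_{t\leqq T}\bigl\|[X^{(n)}_{tn}]-\Phi_{t/m}\omega_0\bigr\|\geqq\epsilon\Bigr)\longrightarrow0 .
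\]

{\rm (iii)} In {\rm (ii)}, let the initial diagrams be deterministic.
If $\Lambda(u)<\infty$ for some $u>0$, then $\limsup_n n^{-1}\log q_n(\epsilon)<0$ for every $\epsilon>0$.
If there is no such $u$ and $\omega_0\neq\varOmega$, then $n^{-1}\log q_n(\epsilon)\to0$ for all small $\epsilon>0$.
\end{theorem}

The hypotheses of \cite[Theorem~1.1]{Ho19} imply those of (ii).
The conclusion of (ii) concerns the uniform topology and not the moments, which need not converge under our hypotheses.
Equation \eqref{eq:hydro} is an evolution equation for the profile itself, as sought in \cite{Ho19,Ho23}.

The second consequence shows in closed form how $\psi$ affects the profile.
Set
\[
\rho_\omega(x)=\frac1\pi\cos\Bigl(\frac\pi2\,\omega'(x)\Bigr),\qquad B(\omega)=\int_\R\rho_\omega(x)\,dx .
\]

\begin{theorem}\label{th:rest}
Under the assumptions of Theorem~\ref{th:ldp}, we have $B(\omega_0)\leqq1$ and
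\begin{multline*}
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log
\Prob\Bigl(\sup_{t\leqq T}\bigl\|[X^{(n)}_{tn}]-\omega_0\bigr\|<\epsilon\Bigr)\\
=-T\sup\bigl\{u\,\big|\,\Lambda(u)<\infty,\ B(\omega_0)^2e^{\Lambda(u)}\leqq1\bigr\}.
\end{multline*}
The same holds with $\liminf$ in place of $\limsup$.
\end{theorem}

For the exponential distribution with mean $m$, the right hand side is $-T(1-B(\omega_0)^2)/m$.
On the segment joining the profile of the square to $\varOmega$, the functional $B$ takes all values in $[0,1]$.
Hence, if $\psi$ has an exponential moment, these rates determine $\Lambda$ on an interval, and thus the whole distribution $\psi$.

Finally, it was asked in the Remark of \cite{Ho19} whether the energy \eqref{eq:Theta} decreases along the limit shape
evolution, at least for large time. It does so at all times.

\begin{theorem}\label{th:energy}
Let $\omega_0\in\K$ be compactly supported with $A(\omega_0)=1$, and put $\omega_t=\Phi_t\omega_0$. Then for every $T>0$
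\begin{equation}\label{eq:dissip}
\Theta(\omega_0)-\Theta(\omega_T)=\int_0^T\bigl\{H(\m^+_{\omega_t}\,|\,\m^-_{\omega_t})+H(\m^-_{\omega_t}\,|\,\m^+_{\omega_t})\bigr\}dt .
\end{equation}
Unless $\omega_0=\varOmega$, the function $t\mapsto\Theta(\omega_t)$ is strictly decreasing on $[0,\infty)$.
\end{theorem}

The closest large deviation results known to us concern diagrams which only grow.
Pittel--Romik \cite{PiRo07} treated square standard tableaux.
Sun \cite{Su18} obtained a variational principle for skew standard tableaux through the bead model.
Guionnet--Huang \cite{GuHu24} proved an LDP for non-intersecting Bernoulli walks between compactly supported boundary data.
In the Res-Ind chain boxes are added and removed alternately, so a trajectory is no longer a tableau.
Our proof follows the scheme of Kipnis--Olla--Varadhan \cite{KOV89}: exponential martingales, tilting, and approximation
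by regular paths.
The work lies in a uniqueness theorem for the tilted equation, in the approximation of an arbitrary flow, and in moving the
initial diagram to a regular one at small cost.
Earlier ideas used in these steps are credited where they occur.

In Section~2 we state four propositions and deduce the theorems from them.
The propositions are proved in Section~3.
The Appendix collects the standard facts that we use.

\section{Proofs of Theorems}

We abbreviate $\sigma_t=\sigma_{\omega_t}$, $\jx=\sqrt{1+x^2}$ and $\mu(f)=\int f\,d\mu$.
For a unit flow $\cY$ on $[0,T]$, with any starting point, set
\[
I_T(\cY)=\int_0^T\bigl\{H(j^+_t\,|\,\m^+_{\omega_t})+H(j^-_t\,|\,\m^-_{\omega_t})\bigr\}dt .
\]
The unit flows with $I_T=0$ correspond to the solutions of \eqref{eq:hydro} on $[0,T]$.

\begin{proposition}\label{prop:unique}
Two continuous $\K$-valued solutions of \eqref{eq:hydro} with the same initial value coincide.
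\end{proposition}

The measures $\m^\pm_\omega$ depend on $\omega$ non-locally.
The key to the lower bound is that the non-local part of $I_T$ is a boundary term, and that the remainder is convex.
Define measures on $\Rh$ by
\[
\rr^+_\omega=\jx^{-1}\rho_\omega(x)\,dx,\qquad \rr^-_\omega=\jx\rho_\omega(x)\,dx+(1-A(\omega))\,\delta_\infty .
\]
Since $\rho_\omega=\pi^{-1}\sin(\pi|\sigma_\omega'|)\leqq|\sigma'_\omega|$, their masses are at most $3$ by \eqref{eq:basic}. Put
\begin{align*}
L_T(\cY)&=\int_0^T\bigl\{H(j^+_t\,|\,\rr^+_{\omega_t})+H(j^-_t\,|\,\rr^-_{\omega_t})\bigr\}dt\ \in(-\infty,\infty],\\
Q(\omega)&=\int_\R\sigma_\omega(x)\log\frac{|x|}{\jx}\,dx+\frac14\int_\R|\xi|\,|\widehat{\sigma}_\omega(\xi)|^2d\xi,
\end{align*}
where $\widehat f(\xi)=\int e^{i\xi x}f(x)dx$.
The functional $Q$ is finite and continuous on $\K$.
Indeed, $\log(|x|/\jx)$ is integrable, and $f=\sigma_\omega-\sigma_{\tilde\omega}$ satisfies
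$\int|\xi||\widehat f|^2\leqq2\pi\|f\|_2\|f'\|_2$ with $\|f\|_2^2\leqq2\|f\|$ and $\|f'\|_2^2\leqq4$.

\begin{proposition}\label{prop:local}
Every unit flow satisfies $I_T(\cY)=L_T(\cY)+Q(\omega_T)-Q(\omega_0)$.
\end{proposition}

A splitting into a local entropy and a logarithmic boundary term also appears in \cite[Theorem~1.6]{GuHu24}.

\begin{proposition}\label{prop:chain}
If $Z^{(n)}_0=\lambda^{(n)}$ and $[\lambda^{(n)}]\to\omega_0$, then $\cZ^{(n)}$ satisfies the LDP in $C([0,T],\mathbb{S})$
with the good rate function equal to $I_T$ on the unit flows from $\omega_0$ and to $\infty$ elsewhere.
\end{proposition}

\begin{proposition}\label{prop:clock}
In the space of continuous nondecreasing functions on $[0,T]$ vanishing at $0$, $\theta^{(n)}$ satisfies the LDP with the good
rate function equal to $\int_0^T\ell(\dot\theta_t)dt$ for absolutely continuous $\theta$ and to $\infty$ otherwise.
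\end{proposition}

Proposition~\ref{prop:clock} is of a classical kind; see \cite{PuWh97} and, for heavy tails, \cite{LMZ11}.
We claim no novelty for it, and give a proof only to have the exact form needed.

\subsection{Proof of Theorem~\ref{th:ldp}}

Proposition~\ref{prop:chain} holds for every time horizon.
By the projective limit theorem, $\cZ^{(n)}$ satisfies the LDP in $C([0,\infty),\mathbb{S})$ with the good rate function
$I_\infty=\sup_T I_T$.
The processes $\cZ^{(n)}$ and $\theta^{(n)}$ are independent, and composition is continuous.
Hence $\mathcal{X}^{(n)}$ satisfies the LDP with the good rate function
\begin{equation}\label{eq:contract}
\cY\longmapsto\inf\Bigl\{I_\infty(\cZ)+\int_0^T\ell(\dot\theta_t)\,dt\ \Big|\ \cZ\circ\theta=\cY\Bigr\},
\end{equation}
where $\cZ$ runs over the unit flows from $\omega_0$ and $\theta$ is absolutely continuous.

Suppose $\cY=\cZ\circ\theta$, and let $i^\pm_s$ be the probabilities attached to $\cZ$.
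The substitution $s=\theta_t$ shows that $\cY$ is a flow with $v=\dot\theta$ and $j^\pm_t=i^\pm_{\theta_t}$, and that
\[
\mathcal{I}_\psi(\cY)=I_{\theta_T}(\cZ)+\int_0^T\ell(\dot\theta_t)\,dt .
\]
Conversely, let $\cY$ be a flow from $\omega_0$ and put $\theta_t=\int_0^tv_s\,ds$.
By \eqref{eq:cont}, $\cY$ is constant on every interval on which $\theta$ is constant.
So $\cY=\cZ\circ\theta$ for a continuous path $\cZ$ on $[0,\theta_T]$.
Its two measure components are nondecreasing and have mass $s$ at time $s$, so by disintegration $\cZ$ is a unit flow.
A good rate function of an LDP has a zero.
Proposition~\ref{prop:chain} therefore provides a unit flow of zero cost from every point of $\K$, and $\cZ$ extends
to $[0,\infty)$ at no further cost.
Thus \eqref{eq:contract} equals $\mathcal{I}_\psi(\cY)$, which proves Theorem~\ref{th:ldp}.

\subsection{Proof of Theorem~\ref{th:lln}}

(i) Existence was just noted, and uniqueness is Proposition~\ref{prop:unique}.
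By \eqref{eq:w}, \eqref{eq:kerov} and \eqref{eq:hydro}, the function $w=w_{\omega_t}(z)$ is $C^1$ in $(t,z)$ and
$\partial_tw=\partial_z(e^{-w}+e^w-z)$.
For $F_t=e^{w}$ this reads
\[
\partial_tF=(F-1/F)\,\partial_zF-F,
\]
which is equivalent to the equation for the Stieltjes transform in \cite{Ho15}.
Along a solution of $\dot z_t=1/F_t(z_t)-F_t(z_t)$, the value $\zeta_t=F_t(z_t)$ obeys $\dot\zeta_t=-\zeta_t$. Hence
\[
\zeta_t=e^{-t}\zeta_0,\qquad z_t-\zeta_t=z_0-\zeta_0+(1-e^{-t})/\zeta_t .
\]
Since $|z_0-\zeta_0|\leqq1/\im z_0$, this curve remains in $\mathbb{C}^+$ up to any given time if $\im z_0$ is large.
The Voiculescu transform $\varphi_t(\zeta)=F_t^{-1}(\zeta)-\zeta$ of $\m^+_{\omega_t}$ thus satisfies
\begin{equation}\label{eq:voic}
\varphi_t(\zeta)=\varphi_0(e^t\zeta)+(1-e^{-t})/\zeta
\end{equation}
for large $\im\zeta$, and this is \eqref{eq:free}.

For later use put $g_t(\zeta)=\varphi_t(\zeta)-1/\zeta$.
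Then \eqref{eq:voic} says $g_t(\zeta)=g_0(e^t\zeta)$, and $g_0(iy)\to0$ as $y\to\infty$.
If $\omega_0\neq\varOmega$, that is, $g_0\not\equiv0$, it follows that
\begin{equation}\label{eq:moves}
\Phi_t\omega_0\neq\omega_0\quad\text{and}\quad\Phi_t\omega_0\neq\varOmega\qquad\text{for all }t>0 .
\end{equation}

(ii) For deterministic initial diagrams, Proposition~\ref{prop:chain} and (i) show that the profile of $\cZ^{(n)}_t$ tends to
$\Phi_t\omega_0$ in probability, locally uniformly in $t$.
By the strong law of large numbers, $\theta^{(n)}_t\to t/m$ locally uniformly. This gives the assertion.
For random initial diagrams, realize them on one probability space so that they converge almost surely, condition on them,
and use bounded convergence.

(iii) If $\Lambda$ is finite near $0$, the function $u-v\Lambda(u)$ vanishes at $u=0$ with derivative $1-vm$.
So $\ell(v)>0$ for $v\neq1/m$, and the only zero of $\mathcal{I}_\psi$ has the profile $\Phi_{t/m}\omega_0$.
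A good rate function has a positive infimum on each closed set not containing a zero, and the first claim follows.
If $\Lambda(u)=\infty$ for all $u>0$, then $\ell(0)=0$ and the constant flow with $v\equiv0$ has zero cost.
By \eqref{eq:moves} it is at a positive distance from $(\Phi_{t/m}\omega_0)_{t\leqq T}$.
The lower bound in Theorem~\ref{th:ldp} gives the second claim.

\subsection{Proof of Theorem~\ref{th:rest}}

By Theorem~\ref{th:ldp} and contraction to the profile, both limits equal $-\inf\mathcal{I}_\psi$, where the infimum is over the flows with
$\omega_t\equiv\omega_0$.
For a unit flow with this property on $[0,s]$, \eqref{eq:cont} forces $j_t^+=j_t^-$ for a.e.\ $t$.
Proposition~\ref{prop:local} then gives
\[
I_s=L_s=2\int_0^sH(j^+_t\,|\,\rho_{\omega_0}dx)\,dt\geqq sy,\qquad y=-2\log B(\omega_0).
\]
If $B(\omega_0)>0$, equality is attained by $j^\pm_t=\rho_{\omega_0}dx/B(\omega_0)$. In particular $y\geqq0$.
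By \eqref{eq:contract}, the infimum equals $T\inf_{v\geqq0}\{\ell(v)+vy\}$.
If $B(\omega_0)=0$, this is $T\ell(0)$, as asserted.
Otherwise it is $T$ times the Lagrange dual of the convex problem of maximizing $u$ subject to $\Lambda(u)\leqq y$.
Slater's condition holds because $\Lambda(-1)<0\leqq y$, so there is no duality gap.
This proves Theorem~\ref{th:rest}.

\subsection{Proof of Theorem~\ref{th:energy}}

Let $\omega\in\K$ be compactly supported and $\sigma=\sigma_\omega$.
Insert $1-\omega'=2(1_{\{x<0\}}-\sigma')$ and $1+\omega'=2(1_{\{x>0\}}+\sigma')$ into \eqref{eq:Theta} and integrate the linear
terms by parts. We get
\begin{align}
\Theta(\omega)&=1+2\int\sigma(x)\log|x|\,dx-\iint\sigma'(x)\sigma'(y)\log|x-y|\,dxdy\notag\\
&=1+2Q(\omega)+2\int\sigma(x)\log\jx\,dx .\label{eq:ThetaQ}
\end{align}
By \eqref{eq:free}, $\m^+_{\omega_t}$ has variance $A(\omega_t)=1$ and support in a fixed compact interval.
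The same interval then carries $\sigma_t$ and $\m^-_{\omega_t}$.

Apply Proposition~\ref{prop:local} with $j^\pm_t=\m^\pm_{\omega_t}$.
We obtain $L_T=Q(\omega_0)-Q(\omega_T)<\infty$, so $\m^\pm_{\omega_t}$ has a density $f_t^\pm$ for a.e.\ $t$.
By \eqref{eq:poisson} below and Fatou's theorem, $f^\pm_t=\rho_{\omega_t}e^{\mp W_t}$, where $W_t$ is the a.e.\ finite boundary
value of $\re w_{\omega_t}$. Consequently
\[
L_T=\int_0^T\!\!\int\Bigl\{\frac12(f_t^+-f_t^-)\log\frac{f_t^+}{f_t^-}+(f_t^+-f_t^-)\log\jx\Bigr\}dxdt .
\]
The second term integrates to $\int(\sigma_T-\sigma_0)\log\jx\,dx$ by \eqref{eq:hydro}.
Together with \eqref{eq:ThetaQ} this yields \eqref{eq:dissip}.
If $\m^+_\omega=\m^-_\omega$, then $G=e^{-w_\omega}$ solves $G+1/G=z$, whence $\omega=\varOmega$.
Strict monotonicity now follows from \eqref{eq:moves}.

\section{Technical details}

Let $\cC_T$ be the set of paths in $\mathbb{S}$ such that $J_t^\pm$ is nondecreasing with mass $t$ and
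$\|\sigma_t-\sigma_s\|^2\leqq2|t-s|$.
It is compact by the Arzel\`a--Ascoli theorem.
By \eqref{eq:basic} it contains all unit flows and all realizations of $\cZ^{(n)}$.
For $f=(f^+,f^-)$ with $f^\pm\in C([0,T]\times\Rh)$, the functional
\[
F_f(\cY)=\sum_\pm\int_0^T\bigl\{j^\pm_t(f_t^\pm)-\log\m^\pm_{\omega_t}(e^{f^\pm_t})\bigr\}dt
\]
is continuous on $\cC_T$, because $\m^\pm_\omega$ is weakly continuous in $\omega$. We have
\begin{equation}\label{eq:DV}
I_T=\sup_fF_f .
\end{equation}
Indeed, $F_f\leqq I_T$ by the Donsker--Varadhan formula at each $t$.
For the converse, move the time average inside the logarithm by Jensen's inequality and apply the same formula on $[0,T]\times\Rh$.
In particular, $I_T$ is lower semicontinuous on the set of all unit flows.

Let $p_\eta(x)=\eta/\pi(x^2+\eta^2)$ be the Poisson kernel.
For a measure $\mu$ on $\Rh$, $p_\eta*\mu$ denotes the result of smoothing $\mu|_\R$ while keeping the atom at $\infty$,
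and $p_\eta*\mu(x)$ denotes its density on $\R$.
With $w=w_\omega(x+i\eta)$, formulas \eqref{eq:w} and \eqref{eq:kerov} give
\begin{equation}\label{eq:poisson}
\begin{gathered}
\im w=\frac\pi2\bigl(1-p_\eta*\omega'(x)\bigr),\\
\pi\,p_\eta*\m^+_\omega(x)=e^{-\re w}\sin\im w,\qquad \pi\,p_\eta*\m^-_\omega(x)=e^{\re w}\sin\im w-\eta .
\end{gathered}
\end{equation}
Fix a smooth even function $\chi$, nonincreasing in $|x|$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

\begin{lemma}\label{lem:lip}
Let $a\in C(\Rh)$ be $C^3$ on $\R$ and constant outside $[-R,R]$. Then
\[
|\m^\pm_\omega(a)-\m^\pm_{\tilde\omega}(a)|\leqq C_R\|a\|_{C^3}\|\omega-\tilde\omega\|,\qquad \omega,\tilde\omega\in\K .
\]
\end{lemma}
\pf
Let $y=\im z>0$. By \eqref{eq:w}, $|w_\omega(z)-w_{\tilde\omega}(z)|\leqq\pi\|\omega-\tilde\omega\|/y$.
By \eqref{eq:kerov}, $|e^{\pm w_\omega(z)}|\leqq|z|+1/y$ throughout $\K$.
Since $\K$ is convex and $w_\omega$ is affine in $\omega$, the Stieltjes transform of $(\m^\pm_\omega-\m^\pm_{\tilde\omega})|_\R$ is
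$O(y^{-2}\|\omega-\tilde\omega\|)$ for bounded $z$.
Put $g=a-a(\infty)$ and $\tilde g(x+iy)=(g+iyg'-y^2g''/2)(x)\,\chi(y)$.
Then $|\bar\partial\tilde g|\leqq C\|a\|_{C^3}\,y^2$.
It remains to integrate the Cauchy--Pompeiu formula $g(x)=-\pi^{-1}\iint\bar\partial\tilde g(z)(z-x)^{-1}d^2z$ against
$\m^\pm_\omega-\m^\pm_{\tilde\omega}$.
\epf

\begin{definition}\label{def:reg}
A unit flow is regular if $\omega_0$ is compactly supported, the measures $\m^\pm_{\omega_t}|_\R$ have densities bounded
uniformly in $t$, and $j^\pm_t=a^\pm_t\,\m^\pm_{\omega_t}$ with functions $0\leqq a^\pm_t\in C(\Rh)$ which are measurable in $t$,
constant outside a fixed compact interval, and bounded in $C^3$ uniformly in $t$.
\end{definition}

Given a regular flow and $\omega\in\K$, we define a probability density with respect to $\m^\pm_\omega$ by
\begin{equation}\label{eq:feedback}
b^\pm_t[\omega]=\frac{a^\pm_t+\bigl(\frac12-\m^\pm_\omega(a^\pm_t)\bigr)_+}{\max\{\frac12,\ \m^\pm_\omega(a^\pm_t)\}} .
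\end{equation}
These functions are uniformly bounded and uniformly Lipschitz, and they form a relatively compact subset of $C(\Rh)$.
By Lemma~\ref{lem:lip},
\begin{equation}\label{eq:blip}
b^\pm_t[\omega_t]=a_t^\pm,\qquad \bigl\|b^\pm_t[\omega]-b^\pm_t[\tilde\omega]\bigr\|\leqq C\|\omega-\tilde\omega\| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:unique}}

We use a maximum principle.
Comparison principles for the non-local equations of Dyson type were developed in \cite{BDLL22} by means of viscosity solutions.
Here smoothing by $p_\eta$ allows us to treat measure solutions directly.

\begin{lemma}\label{lem:max}
Let $\omega,\tilde\omega\in\K$ and $h(x,y)=p_y*(\sigma_{\tilde\omega}-\sigma_\omega)(x)$.
If $h(x_0,\eta)=\|h(\cdot,\eta)\|$, then
\[
p_\eta*\m^+_{\tilde\omega}(x_0)\leqq p_\eta*\m^+_\omega(x_0),\qquad
p_\eta*\m^-_\omega(x_0)\leqq p_\eta*\m^-_{\tilde\omega}(x_0).
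\]
\end{lemma}
\pf
The norm $\|h(\cdot,y)\|$ is nonincreasing in $y$. Hence $\partial_xh=0$ and $\partial_yh\leqq0$ at $(x_0,\eta)$.
The function $w_{\tilde\omega}-w_\omega$ is the derivative of $\int(\sigma_{\tilde\omega}-\sigma_\omega)(x)(z-x)^{-1}dx$,
whose imaginary part is $-\pi h$.
So $w_{\tilde\omega}-w_\omega=-\pi(\partial_yh+i\partial_xh)$, which is real and nonnegative at $x_0+i\eta$.
Now use \eqref{eq:poisson}.
\epf

Let $\cY$ and $\tilde\cY$ be unit flows from the same point.
Put $h_t=p_\eta*(\tilde\sigma_t-\sigma_t)$ and $d_\eta(t)=\|h_t\|$.
By \eqref{eq:cont}, $h_t$ is the indefinite Bochner integral of a bounded $C_0(\R)$-valued function.
So $d_\eta$ is Lipschitz, and $h_t$ and $d_\eta$ are both differentiable at a.e.\ $t$.
Fix such a $t$. Exchanging the two flows if necessary, choose $x_0$ with $h_t(x_0)=d_\eta(t)$.
The function $s\mapsto d_\eta(s)-h_s(x_0)$ has a minimum at $t$, and therefore
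\begin{equation}\label{eq:deriv}
d_\eta'(t)=p_\eta*(\tilde j^+_t-j^+_t)(x_0)+p_\eta*(j^-_t-\tilde j^-_t)(x_0).
\end{equation}
If both flows solve \eqref{eq:hydro}, both terms are nonpositive by Lemma~\ref{lem:max}.
Then $d_\eta\equiv0$ for all $\eta>0$, which proves Proposition~\ref{prop:unique}.

The same argument applies to the tilted equation.

\begin{lemma}\label{lem:tilted}
Let $\cY$ be regular. If a unit flow $\tilde\cY$ from the same point satisfies
$\tilde j^\pm_t=b^\pm_t[\tilde\omega_t]\,\m^\pm_{\tilde\omega_t}$ for a.e.\ $t$, then $\tilde\cY=\cY$.
\end{lemma}
\pf
Put $d(t)=\|\tilde\sigma_t-\sigma_t\|$.
By Lemma~\ref{lem:max} and \eqref{eq:blip}, each term of \eqref{eq:deriv} has the form $p_\eta*(b_1\mu_1-b_2\mu_2)(x_0)$, where
\[
q:=p_\eta*\mu_1(x_0)\leqq p_\eta*\mu_2(x_0),\qquad \|b_1-b_2\|\leqq Cd(t).
\]
One of $\mu_1,\mu_2$ has a bounded density on $\R$, so $q\leqq C$.
Let $V=[x_0-\delta,x_0+\delta]$.
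Since $p_\eta(x_0-x)\leqq\eta/\delta^2$ outside $V$ and $b_1,b_2\geqq0$, we have
\[
p_\eta*(b_1\mu_1-b_2\mu_2)(x_0)\leqq\bigl(\sup_Vb_1-\inf_Vb_2\bigr)q+\frac{C\eta}{\delta^2}
\leqq C'\Bigl(d(t)+\delta+\frac{\eta}{\delta^2}\Bigr).
\]
Take $\delta=\eta^{1/3}$, integrate in $t$, and let $\eta\downarrow0$.
We get $d(t)\leqq2C'\int_0^td(s)ds$. Hence $d\equiv0$, and then $\tilde j^\pm=j^\pm$.
\epf

\subsection{Proof of Proposition~\ref{prop:local}}

We prove the two inequalities separately.
The first uses smoothing by the Cauchy distribution, a device employed for large deviations in \cite{GuZe02,GuHu24}.

\begin{lemma}\label{lem:geq}
Every unit flow satisfies $L_T(\cY)+Q(\omega_T)-Q(\omega_0)\leqq I_T(\cY)$.
\end{lemma}
\pf
Write $z=x+i\eta$, $g_\eta(x)=\log|z/(z+i)|$ and $k_\eta(x)=-\re z^{-2}$.
The kernel $k_\eta$ is bounded and even, and $\widehat k_\eta(\xi)=\pi|\xi|e^{-\eta|\xi|}$. Put
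\[
U^\eta_\omega=\re w_\omega(z)-\log|z+i|=g_\eta+k_\eta*\sigma_\omega,\qquad
Q^\eta(\omega)=\int\sigma_\omega\bigl(g_\eta+\tfrac12k_\eta*\sigma_\omega\bigr)dx .
\]
Then $U^\eta_\omega\in C_0(\R)$ and $p_\eta*U^\eta_\omega=U^{2\eta}_\omega$. Moreover $Q^\eta(\omega)\to Q(\omega)$ as $\eta\downarrow0$.
From \eqref{eq:cont} and Fubini's theorem,
\begin{equation}\label{eq:chainrule}
\int_0^T(j^+_t-j^-_t)(U^\eta_{\omega_t})\,dt=Q^\eta(\omega_T)-Q^\eta(\omega_0).
\end{equation}
Set $\rr^{\pm,\eta}_\omega=e^{\pm U^\eta_\omega}\,(p_\eta*\m^\pm_\omega)$.
A Markov kernel does not increase relative entropy, so every probability $j$ on $\Rh$ satisfies
\[
H(j\,|\,\m^\pm_\omega)\geqq H(p_\eta*j\,|\,p_\eta*\m^\pm_\omega)=H(p_\eta*j\,|\,\rr^{\pm,\eta}_\omega)\pm j(U^{2\eta}_\omega).
\]
Combining this with \eqref{eq:chainrule}, we get
\begin{equation}\label{eq:smoothed}
I_T(\cY)\geqq\sum_\pm\int_0^TH(p_\eta*j^\pm_t\,|\,\rr^{\pm,\eta}_{\omega_t})\,dt+Q^{2\eta}(\omega_T)-Q^{2\eta}(\omega_0).
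\end{equation}

We claim that the masses of $\rr^{\pm,\eta}_\omega$ are bounded by an absolute constant $C_1$ for $\eta\leqq1$.
By \eqref{eq:poisson}, their densities are
\begin{equation}\label{eq:dens}
\frac{\sin\im w}{\pi|z+i|}\qquad\text{and}\qquad\frac{|z+i|}{\pi}\bigl(\sin\im w-\eta e^{-\re w}\bigr).
\end{equation}
Both are at most $1$ on $[-1,1]$. With $\phi=w-\log z$ we have
\[
\sin\im w\leqq\frac{\eta}{|z|}+|\im\phi|,\qquad \eta e^{-\re w}\geqq\frac{\eta}{|z|}(1-|\phi|).
\]
So for $|x|\geqq1$ the densities are at most $x^{-2}+|\im\phi|$ and $|x\im\phi|+\eta|\phi|$, respectively.
By \eqref{eq:w}, $\int\eta|\phi|\,dx\leqq\pi$. Further, with $\sigma=\sigma_\omega$,
\[
-\pi^{-1}x\im\phi=x\,(p_\eta*\sigma')=p_\eta*(x\sigma')+(xp_\eta)'*\sigma .
\]
Since $\|(xp_\eta)'\|_1=2/\pi$, the $L^1$ norm of this function is at most $1+2/\pi$ by \eqref{eq:basic}. The claim follows.

The integrands in \eqref{eq:smoothed} are therefore at least $-\log C_1$.
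By Fatou's lemma it suffices to show, for fixed $j$ and $\omega$, that
\begin{equation}\label{eq:lsc}
\liminf_{\eta\downarrow0}H(p_\eta*j\,|\,\rr_\omega^{\pm,\eta})\geqq H(j\,|\,\rr^\pm_\omega).
\end{equation}
Split $\Rh$ into $\{\infty\}$, an interval $V=[-R,R]$ with $j(\{\pm R\})=0$, and $\R\setminus V$.
The point $\infty$ contributes equally to both sides.
On $V$, drop the term $\eta e^{-\re w}$ from \eqref{eq:dens}, which can only lower the entropy.
The resulting densities converge boundedly and a.e.\ to those of $\rr^\pm_\omega$.
By lower semicontinuity, the lower limit of the contribution of $V$ is at least $H(j|_V\,|\,\rr^\pm_\omega)$.
The contribution of $\R\setminus V$ is at least $q_\eta\log(q_\eta/C_1)$, where
$q_\eta=(p_\eta*j)(\R\setminus V)\to j(\R\setminus V)$.
Letting $R\to\infty$ gives \eqref{eq:lsc}.
\epf

For $\omega,\tilde\omega\in\K$ put
\[
\gamma(\omega,\tilde\omega)=\int_\R(\sigma_{\tilde\omega}-\sigma_\omega)_+(1+|x|)\,dx .
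\]

\begin{lemma}\label{lem:approx}
Let $\cY$ be a unit flow with $L_T(\cY)<\infty$. There are regular flows $\cY^k\to\cY$ such that
$A(\omega^k_0)\geqq A(\omega_0)$, $\gamma(\omega_0,\omega_0^k)\to0$ and
\[
\limsup_{k\to\infty}I_T(\cY^k)\leqq L_T(\cY)+Q(\omega_T)-Q(\omega_0).
\]
\end{lemma}
\pf
Write $A_t=A(\omega_t)$ and $e_t=j^-_t(\{\infty\})$.
Since $L_T<\infty$, we may assume for all $t$ that $j^\pm_t|_\R$ has a density $j^\pm_t(x)$, that $j^+_t(\{\infty\})=0$,
and that $e_t=0$ whenever $A_t=1$.
By \eqref{eq:cont}, $A_t=A_0+\int_0^te_s\,ds$.
The integrals defining $L_T$ converge absolutely, since their negative parts are bounded in terms of the masses of $\rr^\pm_{\omega_t}$.

Fix a smooth even probability density $\phi$ supported in $[-1,1]$.
Fix also a smooth $\omega^\circ\in\K$ with $A(\omega^\circ)=1$, with $|(\omega^{\circ})'|<1$ on $(-4,4)$, and equal to $|x|$ elsewhere.
The convolution of $|x|$ with a suitable even density of variance $2$ will do.
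Let $0<\epsilon<1$, and let $R$ be large depending on $\epsilon$. Put
\[
\zeta(x)=(1-R^{-1})\chi(x/R),\qquad \kappa(x)=R^3\phi(R^3x).
\]

\emph{Step 1: construction.}
We have $|(\zeta\sigma_t)'|=\zeta|\sigma_t'|+|\zeta'|\sigma_t$, and
$|\zeta'|\sigma_t\leqq\|\chi'\|R^{-2}\leqq1-\zeta$ by \eqref{eq:basic}.
Thus $|(\zeta\sigma_t)'|$ is a convex combination of $|\sigma_t'|$, with weight $\zeta$, and a number in $[0,1]$.
It follows that $\bar\omega_t=|x|+2\zeta\sigma_t$ belongs to $\K$ and, by concavity of the sine,
\begin{equation}\label{eq:cut}
\rho_{\bar\omega_t}\geqq\zeta\rho_{\omega_t}.
\end{equation}
Define
\begin{align*}
\tilde j^\pm_t&=(1-\epsilon)\bigl\{\kappa*(\zeta j^\pm_t)\,dx+(1-R^{-1})j^\pm_t(\{\infty\})\delta_\infty\bigr\}
+\epsilon\,r^\pm_t\phi\,dx,\\
\omega^*_t&=(1-R^{-4})\,\omega^\circ+R^{-3}\omega^\circ(\cdot/R)+2c_t\phi,\qquad c_t=c_0+\int_0^t(r^+_s-r^-_s)\,ds,\\
\tilde\omega_t&=(1-\epsilon)\,\kappa*\bar\omega_t+\epsilon\,\omega^*_t .
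\end{align*}
Here $r^\pm_t\in[1,1/\epsilon]$ is chosen so that $\tilde j^\pm_t$ is a probability, and $c_0$ so that
$A(\tilde\omega_0)=(1-\epsilon)A_0+\epsilon$.
As $R\to\infty$ we have $r^\pm_t\to1$ for each $t$ and $c_0\to0$, hence $\sup_t|c_t|\to0$.
For large $R$, the slope of $\omega^*_t$ on $[-1,1]$ is therefore bounded in modulus by a constant less than $1$ which does not
depend on $\epsilon,R,t$.

It follows that $\tilde\omega_t$ is $1$-Lipschitz and equals $|x|$ outside $[-4R,4R]$, so $\tilde\omega_t\geqq|x|$.
For fixed $\epsilon$ and $R$, its derivatives of each order are bounded, and $|\tilde\omega_t'|$ stays away from $1$ on $[-3R,3R]$,
uniformly in $t$.
Equation \eqref{eq:cont} holds by linearity, and it gives
\begin{equation}\label{eq:area}
1-A(\tilde\omega_t)=(1-\epsilon)\bigl\{(1-R^{-1})(1-A_t)+R^{-1}(1-A_0)\bigr\}\geqq0 .
\end{equation}
We have thus defined a unit flow $\tilde\cY$, and $A(\tilde\omega_0)\geqq A_0$.

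As $R\to\infty$, $\tilde\cY_t$ tends to $(1-\epsilon)\cY_t+\epsilon(\omega^\circ,t\phi\,dx,t\phi\,dx)$ uniformly in $t$.
From $\sigma_{\tilde\omega_0}\leqq\sigma_0+R^{-3}1_{[-3R,3R]}+\epsilon\sigma_{\omega_0^*}$ we get
$\limsup_R\gamma(\omega_0,\tilde\omega_0)\leqq5\epsilon$.

\emph{Step 2: regularity.}
The function $w_{\tilde\omega_t}(z)=\frac12\int\log(z-x)\,\tilde\omega_t''(x)\,dx$ extends continuously to $\R$.
Its real part $W_t$ there is smooth, with derivatives bounded on compact sets uniformly in $t$.
By \eqref{eq:poisson},
\begin{equation}\label{eq:smoothdens}
\m^\pm_{\tilde\omega_t}\big|_\R=\rho_{\tilde\omega_t}e^{\mp W_t}dx .
\end{equation}
These densities are bounded and vanish outside $[-4R,4R]$.
They are smooth and bounded below on $[-3R,3R]$, whose interior contains the support of $\tilde j^\pm_t|_\R$.
Let $a^\pm_t$ be the quotient of the two densities on $[-3R,3R]$, and $0$ elsewhere.
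To account for the atom, add $\beta_t(1-\chi(x/4R))$ to $a^-_t$, where
\[
\beta_t=\frac{\tilde j^-_t(\{\infty\})}{1-A(\tilde\omega_t)}\leqq\min\Bigl\{\frac{R}{1-A_0},\ \frac{e_t}{1-A_t}\Bigr\}
\quad\text{if }e_t>0,
\]
and $\beta_t=0$ otherwise. The inequality comes from \eqref{eq:area}.
This shows that $\tilde\cY$ is regular.

Put $U_t=W_t-\log\jx$ and $U_t(\infty)=0$.
By \eqref{eq:smoothdens}, $\m^\pm_{\tilde\omega_t}=e^{\mp U_t}\rr^\pm_{\tilde\omega_t}$.
Also $U^\eta_{\tilde\omega_t}\to U_t$ uniformly on $[0,T]\times[-3R,3R]$.
Letting $\eta\downarrow0$ in \eqref{eq:chainrule}, we obtain
\begin{equation}\label{eq:regid}
I_T(\tilde\cY)=L_T(\tilde\cY)+Q(\tilde\omega_T)-Q(\tilde\omega_0).
\end{equation}

\emph{Step 3: the cost.}
Concavity of the cosine and \eqref{eq:cut} yield
$\rho_{\tilde\omega_t}\geqq(1-\epsilon)\,\kappa*(\zeta\rho_{\omega_t})+\epsilon\rho_{\omega^*_t}$.
The function $(p,q)\mapsto p\log(p/q)$ is convex, homogeneous of degree one, and nonincreasing in $q$. Hence
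\[
\int_\R\tilde j^\pm_t\log\frac{\tilde j^\pm_t}{\rho_{\tilde\omega_t}}\,dx\leqq
(1-\epsilon)\int_\R\zeta j^\pm_t\log\frac{j^\pm_t}{\rho_{\omega_t}}\,dx
+\epsilon\int_{-1}^1r^\pm_t\phi\log\frac{r_t^\pm\phi}{\rho_{\omega^*_t}}\,dx .
\]
The contribution of $\R$ to $H(\tilde j^\pm_t\,|\,\rr^\pm_{\tilde\omega_t})$ is the left hand side plus
$\pm\int\tilde j^\pm_t\log\jx\,dx$.
In this last integral the convolution with $\kappa$ may be removed with an error of at most $R^{-3}$, since $\log\jx$ is $1$-Lipschitz.
The atom contributes at most $(1-\epsilon)(1-R^{-1})\,e_t\log\bigl(e_t/(1-A_t)\bigr)$.
Collecting these terms and using dominated convergence, we get
\[
\limsup_{R\to\infty}L_T(\tilde\cY)\leqq(1-\epsilon)L_T(\cY)+C\epsilon T,
\]
where $C$ depends only on $\phi$ and $\omega^\circ$.
Now take $\epsilon=\epsilon_k\downarrow0$ and $R=R_k$ sufficiently large.
The lemma follows from \eqref{eq:regid} and the continuity of $Q$.
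\epf

Since $I_T$ is lower semicontinuous, Lemma~\ref{lem:approx} implies $I_T\leqq L_T+Q(\omega_T)-Q(\omega_0)$.
With Lemma~\ref{lem:geq}, this proves Proposition~\ref{prop:local}.

\subsection{Proof of Proposition~\ref{prop:chain}}

The unit flows from $\omega_0$ form a closed subset of $\cC_T$. So the rate function is good by \eqref{eq:DV}.

\paragraph{Upper bound}
A box contributes to $\sigma$ a tent function of integral $1/n$ and half-width $n^{-1/2}$.
Hence $\cZ^{(n)}$ satisfies \eqref{eq:cont}, tested against $g\in C_c^1(\R)$, up to an error $2T\|g'\|n^{-1/2}$.
A path which is not a unit flow from $\omega_0$ thus has a neighborhood of probability $0$ for large $n$.

By Kerov's formulas (Appendix), the conditional law of $\xi^\pm_k$ given the past is $\m^\pm_{\omega}$, where $\omega=\omega^\pm_k$
is the rescaled profile just before that half step. Consequently
\[
\mathbb{E}\exp\sum_{k\leqq nT}\sum_\pm\Bigl\{f^\pm_{k/n}(\xi^\pm_k)-\log\m^\pm_{\omega_k^\pm}\bigl(e^{f^\pm_{k/n}}\bigr)\Bigr\}=1 .
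\]
By uniform continuity on $[0,T]\times\Rh$ and $[0,T]\times\K$, the exponent is $nF_f(\cZ^{(n)})+o(n)$, uniformly over realizations.
Chebyshev's inequality and \eqref{eq:DV} give the upper bound for small neighborhoods of each unit flow.
Since $\cC_T$ is compact, it holds for all closed sets.

\paragraph{Lower bound}
We begin with regular flows.

\begin{lemma}\label{lem:lowreg}
Let $\cY$ be a regular flow from $\omega_0$, and let the chain start at any $\mu^{(n)}\in\mathbb{Y}_n$ with
$[\mu^{(n)}]\to\omega_0$. Then every neighborhood $O$ of $\cY$ satisfies
$\liminf_nn^{-1}\log\Prob(\cZ^{(n)}\in O)\geqq-I_T(\cY)$.
\end{lemma}
\pf
Put $b^\pm_t=1$ for $t>T$. Let $\mathbb{P}_n$ be the law of the first $\lceil nT\rceil$ steps.
Define $\tilde{\mathbb{P}}_n$ by giving $\xi^\pm_k$ the conditional law
\[
\Bigl(n\int_{(k-1)/n}^{k/n}b^\pm_t[\omega^\pm_k]\,dt\Bigr)\,\m^\pm_{\omega^\pm_k}.
\]
Fix $g\in C(\Rh)$. By \eqref{eq:blip} and the relative compactness of the family \eqref{eq:feedback}, the functions
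\[
\omega\mapsto\m^\pm_\omega\bigl(g\,b^\pm_t[\omega]\bigr),\qquad
\omega\mapsto h^\pm_t(\omega):=\m^\pm_\omega\bigl(b^\pm_t[\omega]\log b^\pm_t[\omega]\bigr)
\]
are bounded and equicontinuous on $\K$, uniformly in $t$.
Write $\cZ^{(n)}=(\omega^{(n)},J^{(n),+},J^{(n),-})$. Under $\tilde{\mathbb{P}}_n$, the difference
\[
J^{(n),\pm}_t(g)-\int_0^t\m^\pm_{\omega^{(n)}_s}\bigl(g\,b^\pm_s[\omega^{(n)}_s]\bigr)ds
\]
is then a martingale of variance $O(1/n)$ plus a uniformly small error.
So every limit law of $\cZ^{(n)}$ on $\cC_T$ is carried by unit flows satisfying the hypothesis of Lemma~\ref{lem:tilted}.
Hence $\cZ^{(n)}\to\cY$ in $\tilde{\mathbb{P}}_n$-probability.
By the chain rule and convexity of relative entropy,
\[
\frac1nH(\tilde{\mathbb{P}}_n\,|\,\mathbb{P}_n)\leqq\tilde{\mathbb{E}}_n\sum_\pm\int_0^Th^\pm_t(\omega^{(n)}_t)\,dt+o(1)
\longrightarrow I_T(\cY).
\]
Finally apply the entropy inequality
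$\log\mathbb{P}_n(E)\geqq-\bigl(H(\tilde{\mathbb{P}}_n\,|\,\mathbb{P}_n)+\log2\bigr)/\tilde{\mathbb{P}}_n(E)$
to $E=\{\cZ^{(n)}\in O\}$.
\epf

The flows of Lemma~\ref{lem:approx} do not start at $\omega_0$.
The next lemma bridges this gap, whatever the microscopic structure of $\lambda^{(n)}$ may be.

\begin{lemma}\label{lem:bridge}
Let $[\lambda^{(n)}]\to\omega_0$. Let $\tilde\omega\in\K$ be compactly supported, with $A(\tilde\omega)\geqq A(\omega_0)$ and
$\gamma=\gamma(\omega_0,\tilde\omega)\leqq1$.
There are $\mu^{(n)}\in\mathbb{Y}_n$ and integers $k_n$ such that $[\mu^{(n)}]\to\tilde\omega$, $\limsup_nk_n/n\leqq\gamma$ and
\[
\liminf_{n\to\infty}\frac1n\log\Prob\bigl(Z^{(n)}_{k_n}=\mu^{(n)}\,\big|\,Z^{(n)}_0=\lambda^{(n)}\bigr)\geqq3\gamma\log\gamma-9\gamma .
\]
\end{lemma}
\pf
We drop the index $n$ and first construct $\mu$.
Let $\alpha$ be the largest diagram with $[\alpha]\leqq\tilde\omega$.
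Then $[\alpha]\to\tilde\omega$, $|\alpha|\leqq n$ and $|\alpha|/n\to A(\tilde\omega)$, and the rows and columns of $\alpha$ have length
$O(\sqrt n)$.

For fixed $\delta>0$, a box $(i,j)\in\lambda$ with $i,j>\delta\sqrt n$ has $i,j<\sqrt n/\delta$, because $ij\leqq n$.
The number of such boxes is at most $n\int_{|x|\leqq1+1/\delta}\sigma_{[\lambda]}\,dx\leqq nA(\omega_0)+o(n)$.
Letting $\delta\to0$ slowly, we find $r=o(\sqrt n)$ such that the union $\beta$ of the first $r$ rows and the first $r$ columns of $\lambda$
has at least $n(1-A(\omega_0))-o(n)$ boxes.
We have $\sigma_{[\beta]}\leqq r/\sqrt n$ and $|\alpha\cap\beta|=o(n)$.
So $[\alpha\cup\beta]\to\tilde\omega$ and $|\alpha\cup\beta|\geqq n-o(n)$.

If $|\alpha\cup\beta|\geqq n$, choose $\mu\in\mathbb{Y}_n$ with $\alpha\subset\mu\subset\alpha\cup\beta$.
Otherwise obtain $\mu\in\mathbb{Y}_n$ by adding to $\alpha\cup\beta$ the missing $o(n)$ boxes inside the square of side $\lceil\sqrt n\rceil$.
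In both cases $[\mu]\to\tilde\omega$ (use \eqref{eq:basic} in the second), and the boxes of $\mu\setminus\lambda$ have contents
$c(\square)=O(\sqrt n)$.
Their tent functions add up to $(\sigma_{[\mu]}-\sigma_{[\lambda]})_+$. Therefore
\[
G:=\sum_{\square\in\mu\setminus\lambda}\bigl(1+|c(\square)|/\sqrt n\bigr)=n\gamma+o(n).
\]
Put $\nu=\lambda\cap\mu$ and $k=|\mu\setminus\nu|=|\lambda\setminus\nu|\leqq G$.

Let $f^{\lambda/\nu}$ denote the number of standard tableaux of skew shape $\lambda/\nu$.
The chain can pass from $\lambda$ to $\mu$ in $k$ steps by removing the boxes of $\lambda/\nu$ in the reverse order of any
standard tableau, while adding those of $\mu/\nu$ in the order of any standard tableau.
Each intermediate shape is a union of two Young diagrams, hence a Young diagram.
By \eqref{eq:chain}, each such trajectory has probability $\dim\mu/(n^k\dim\lambda)$. Moreover,
\[
\dim\mu\geqq f^{\mu/\nu}\dim\nu,\qquad \dim\lambda\leqq\binom nk f^{\lambda/\nu}\dim\nu .
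\]
The first inequality is clear.
For the second, the restriction of $\lambda$ to $\mathfrak{S}_{n-k}\times\mathfrak{S}_k$ has a $\nu$-isotypic part of
dimension $f^{\lambda/\nu}\dim\nu$, and by Frobenius reciprocity $\lambda$ occurs in the representation induced from it.
The probability in question is thus at least
\begin{equation}\label{eq:bridge}
\frac{(f^{\mu/\nu})^2}{n^k\binom nk}\geqq\frac{k!\,(f^{\mu/\nu})^2}{n^{2k}} .
\end{equation}

Let $k_d$ be the number of boxes $(i,j)$ of $\mu/\nu$ with $i+j-2=d$.
Filling these antichains one after another gives $f^{\mu/\nu}\geqq\prod_dk_d!$, a bound used also in \cite{MPP18}.
By the multinomial theorem, $\prod_dk_d!\geqq k!\prod_dq_d^{k_d}$ for every probability $(q_d)_{d\geqq0}$.
Take $q_d=(1-e^{-1/\sqrt n})e^{-d/\sqrt n}\geqq n^{-1/2}e^{-1-d/\sqrt n}$.
Since $d\leqq|c(\square)|+2\sqrt n$, we get $f^{\mu/\nu}\geqq k!\,n^{-k/2}e^{-3G}$.
Hence \eqref{eq:bridge} is at least $(k/en)^{3k}e^{-6G}$.
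As $x\log(x/e)$ decreases on $[0,1]$, the lemma follows.
\epf

Now let $\cY$ be a unit flow from $\omega_0$ with $I_T(\cY)<\infty$, and let $0<\epsilon<1$.
By Proposition~\ref{prop:local} and Lemma~\ref{lem:approx}, there is a regular flow $\tilde\cY$ within $\epsilon$ of $\cY$ such that
\[
I_T(\tilde\cY)\leqq I_T(\cY)+\epsilon,\qquad A(\tilde\omega_0)\geqq A(\omega_0),\qquad \gamma(\omega_0,\tilde\omega_0)<\epsilon .
\]
Require the chain to reach the diagram $\mu^{(n)}$ of Lemma~\ref{lem:bridge} in $k_n$ steps, and require the process restarted there to stay
within $\epsilon$ of $\tilde\cY$ on $[0,T]$.
We have $k_n/n\leqq\epsilon$ for large $n$.
By the modulus of continuity in the definition of $\cC_T$, the path $\cZ^{(n)}$ is then within $C\sqrt\epsilon$ of $\cY$.
By the Markov property and Lemmas~\ref{lem:lowreg} and~\ref{lem:bridge}, this event has probability at least
\[
\exp\bigl\{-n\bigl(I_T(\cY)+10\epsilon-3\epsilon\log\epsilon+o(1)\bigr)\bigr\}.
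\]
Letting $\epsilon\downarrow0$ gives the lower bound and proves Proposition~\ref{prop:chain}.

\subsection{Proof of Proposition~\ref{prop:clock}}

Suppose $\theta^{(n)}_{t+h}-\theta^{(n)}_t>\epsilon$.
Then the $\lfloor n\epsilon\rfloor-1$ pauses following the first jump after time $nt$ have sum at most $nh$.
This has probability at most $\exp\{n+(\lfloor n\epsilon\rfloor-1)\Lambda(-1/h)\}$.
Since $\psi(\{0\})=0$, we have $\Lambda(-1/h)\to-\infty$ as $h\downarrow0$.
A union bound over $t\in h\mathbb{Z}$ shows that $\theta^{(n)}$ is exponentially tight (Appendix).

For the upper bound, let $u$ be continuous on $[0,\infty)$ and zero on $[T,\infty)$, with values in an interval $[-c,c']$ such that
$\Lambda(c')<\infty$. By dominated convergence,
\[
\Lambda_n(t):=\log\mathbb{E}\exp\int_0^{\tau_1}u(t+s/n)\,ds\longrightarrow\Lambda(u(t))
\]
uniformly in $t$.
The positive martingale $\exp\{n\int_0^{S_k/n}u\,dt-\sum_{i<k}\Lambda_n(S_i/n)\}$ has mean one and is constant once $S_k\geqq nT$.
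Its limit has mean at most one. On $\{\theta^{(n)}_T\leqq M\}$, for fixed $M$, this limit equals $\exp\{nD_u(\theta^{(n)})+o(n)\}$ uniformly, where
\[
D_u(\theta)=\int_0^Tu(t)\,dt-\int_0^T\Lambda(u(t))\,d\theta_t .
\]
Since $D_u$ is continuous, the upper bound holds with the rate $\sup_uD_u$.
By Lusin's theorem for the measure $dt+d\theta$, the supremum is unchanged if $u$ runs over Borel functions with values in such intervals.
If $d\theta$ has a singular part, take $u=-c$ on a Lebesgue null set carrying it and $u=0$ elsewhere; the supremum is infinite.
Otherwise, pointwise maximization and monotone convergence show that it equals $\int_0^T\ell(\dot\theta_t)dt$.

For the lower bound, note that $\ell$ is convex and is finite at $v_0=1/\Lambda'(-1)>0$.
Polygonal interpolation does not increase the cost, and we may then mix the path with a small multiple of $v_0t$.
So it suffices to consider a strictly increasing polygonal $\theta$ of finite cost.
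Prolong it a little beyond $T$ with slope $v_0$.
Take a fine partition $(t_i)$ containing the break points, and let $v_i$ be the slope on $[t_{i-1},t_i]$.
Consider the independent events
\[
\Bigl|\frac1n\bigl(S_{\lfloor n\theta_{t_i}\rfloor}-S_{\lfloor n\theta_{t_{i-1}}\rfloor}\bigr)-(t_i-t_{i-1})\Bigr|<\delta .
\]
By Cram\'er's theorem, the $i$th has probability at least $\exp\{-n(t_i-t_{i-1})\ell(v_i)-o(n)\}$.
If all of them occur and $\delta$ is small, monotonicity forces $\theta^{(n)}$ to be uniformly close to $\theta$ on $[0,T]$.
The cost of the prolongation is arbitrarily small, and Proposition~\ref{prop:clock} is proved.

\subsection*{Remark}

For smooth compactly supported profiles, \eqref{eq:smoothdens} turns \eqref{eq:hydro} into
\[
\frac{\partial\omega}{\partial t}=-\frac4\pi\cos\Bigl(\frac\pi2\,\omega'(x)\Bigr)
\sinh\Bigl(\frac12\int_\R\log|x-y|\,\omega''(y)\,dy\Bigr).
\]
A current of this sine--sinh form was proposed for the symmetric Dyson exclusion process by Zahra--Dubail--Sch\"utz \cite{ZDS25},
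and a corresponding hydrodynamic limit on the circle was proved by Offret \cite{Of26}.
The passage from Proposition~\ref{prop:local} to Theorem~\ref{th:energy} is an instance of the relation between large deviations of
reversible processes and energy dissipation discussed in \cite{MPR14}.

The proof of Theorem~\ref{th:lln}(ii) also applies to other time scales.
If $N_{s_n}/n$ converges in law to a finite random variable $E$, then $[X^{(n)}_{s_n}]$ converges in law to $\Phi_E\omega_0$.
This accounts for the loss of concentration found for stable pausing times in \cite{Ho19}.
We have excluded an atom of $\psi$ at $0$ because it allows a number of jumps of order $n$ at one instant with only exponentially small probability,
so that the uniform topology in time is no longer suitable.

\subsection*{Appendix}

\paragraph{The space $\K$}
For $\omega\in\K$, the function $\sigma=\sigma_\omega$ is $1$-Lipschitz, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.
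A difference $\sigma-\tilde\sigma$ of two such functions is again $1$-Lipschitz. Hence
\begin{equation}\tag{A.1}\label{eq:basic}
\sigma(x)\leqq\min\{1,1/|x|\},\quad \int|\sigma'|\leqq2,\quad \int|x\sigma'|=A(\omega),\quad
\|\sigma-\tilde\sigma\|^2\leqq\|\sigma-\tilde\sigma\|_1 .
\end{equation}
Compactness of $\K$ follows from the Arzel\`a--Ascoli theorem and Fatou's lemma.
To approximate $\omega\in\K$ by elements of $\mathbb{Y}_n$, take the largest diagram $\alpha$ with $[\alpha]\leqq\omega$ and put the remaining boxes
into the first row. The error is $O(n^{-1/2})$.

\paragraph{Transition and cotransition measures}
Integration by parts in \eqref{eq:w} gives the first formula in \eqref{eq:poisson}, so $0<\im w_\omega<\pi$.
Thus $F=e^{w_\omega}$ maps $\mathbb{C}^+$ to itself, and $z(z-F(z))\to A(\omega)$ as $z=iy\to i\infty$.
By the Nevanlinna representation (see \cite{Ma92}), $1/F$ is the Stieltjes transform of a probability on $\R$ with mean $0$ and variance $A(\omega)$,
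and $z-F$ is that of a positive measure of mass $A(\omega)$.
This justifies \eqref{eq:kerov}.
Pointwise convergence of these transforms implies vague convergence on $\R$, so $\m^\pm_\omega$ is weakly continuous in $\omega$ as a probability on $\Rh$.
Kerov's formulas \cite{Ke93,Ke00} state that, if $\lambda\in\mathbb{Y}_n$ is obtained from $\nu$ by adding a box of content $c$, then
\[
P^\uparrow_{\nu\lambda}=\m^+_{[\nu]}(\{c/\sqrt n\}),\qquad P^\downarrow_{\lambda\nu}=\m^-_{[\lambda]}(\{c/\sqrt n\}).
\]

\paragraph{Free convolution and free compression}
Let $\mu$ be a probability with finite variance and $F_\mu$ the reciprocal of its Stieltjes transform.
The Voiculescu transform $\varphi_\mu(\zeta)=F_\mu^{-1}(\zeta)-\zeta$ is defined for large $\im\zeta$, determines $\mu$, and satisfies
$\varphi_{\mu\boxplus\nu}=\varphi_\mu+\varphi_\nu$ \cite{Ma92}.
The free compression $\mu_c$, $0<c\leqq1$, is characterized by $\varphi_{\mu_c}(\zeta)=\varphi_\mu(\zeta/c)$.
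The semi-circle distribution $\m^+_\varOmega$ has $\varphi(\zeta)=1/\zeta$.
The role of these operations in restriction and induction was discovered by Biane \cite{Bi98}.

\paragraph{Entropy and large deviations}
For finite positive measures, $H(\mu\,|\,\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $H(\mu\,|\,\nu)=\infty$ otherwise.
It is at least $\mu(1)\log(\mu(1)/\nu(1))$, and on a compact space it is jointly lower semicontinuous under weak convergence.
For probabilities on a compact space, the Donsker--Varadhan formula reads $H(\mu\,|\,\nu)=\sup_f\{\mu(f)-\log\nu(e^f)\}$, with $f$ continuous.

A rate function is good if its level sets are compact.
An LDP with a good rate function passes to continuous images (the rate is the infimum over the fiber), to independent pairs in Polish spaces
(the rates add), and to projective limits (the rate is the supremum); see \cite[\S\S4.2, 4.6]{DeZe98}.
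Cram\'er's theorem on $\R$ holds without moment assumptions \cite[Theorem~2.2.3]{DeZe98}.
Continuous real processes starting at $0$ are exponentially tight if, for each $\epsilon>0$, the upper exponential rate of the probability of an oscillation
larger than $\epsilon$ within a time interval of length $h$ tends to $-\infty$ as $h\downarrow0$ \cite[Chapter~4]{FeKu06}.

\end{document}
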